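\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\diag}{diag}

\title{Power-Law Tails in the On-Line Minority Game with Logit Choice,
Fast Learning and Finite Score Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the on-line minority game with random external information,
logit decision noise and exponentially discounted scores has fat-tailed
returns which survive the thermodynamic limit. For every $\alpha$ below the
critical value $\alpha_c\approx0.3374$, every discount rate $\lambda>0$ and
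every sufficiently large learning rate $\Gamma$, the stationary tail of the
total bid lies between two power laws, on a range which grows as a power of
the number of agents. The same holds for any $\alpha$ if $\Gamma>4$ and
$\lambda$ is large enough. For tabula rasa starts, with the thermodynamic
limit taken first, we find the tail exponent in the limit $\alpha\to0$. It
decreases from infinity at $\Gamma=4$ to the value $2$, where it remains for
all larger $\Gamma$. Without discounting, and for $\Gamma>4$, we show that
tabula rasa starts give tails heavier than any stretched exponential at
every positive time.
\end{abstract}

\section{Introduction}

The minority game (MG) \cite{CZ} describes $N$ adaptive traders who buy or
sell in response to one of $p=\alpha N$ public signals, and who profit when
they act against the majority. Its total bid plays the role of a price
return. With random signals \cite{Cav} and noisy decisions \cite{CGGS} the
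game became accessible to replica theory \cite{CMZ} and to generating
functionals \cite{HC}, which located a phase transition at
$\alpha_c\approx0.3374$. Coolen and Heimel \cite{CH} then derived the
dynamical theory of the on-line game, in which scores are revised after every
signal. In their theory the arrivals of each signal are counted by Poisson
variables. They noticed that only two moments of these variables enter the
correlation and response functions, which explains why the Fokker--Planck
truncation of the Kramers--Moyal expansion works.

Much of the interest in the MG came from the hope of explaining the power-law
tails of real returns, whose cumulative distribution has an exponent close to
$3$ \cite{Gop}. Here the outcome has been less satisfactory. Fat tails are
seen in simulations of games in which agents may abstain \cite{CMZh}, but they
disappear as $N\to\infty$ unless the parameters approach a critical line
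\cite{CM}. At fixed trading volume the reported return distributions are
Gaussian or multi-peaked, and a fluctuating volume has been regarded as
essential for fat tails \cite{GMZ}. Finite score memory \cite{MMRZ,CDMP} is a
natural feature of real traders, but it has resisted the usual analytical
methods, and in simulations it tends to destroy such tails as there are
\cite{CDMP}.

Here we ask what the remaining moments of the Poisson variables of \cite{CH}
do. We find that, together with finite score memory, they produce power-law
tails, at fixed trading volume and on an open set of parameters. The mechanism
has two parts. First, when a signal is presented, the agents' revisions
multiply the expected bid for that signal by a factor $1-\Gamma b$. Here
$\Gamma$ is the learning rate and $b$ measures how undecided the population
is. If $\Gamma b>2$ the market over-reacts, and a chance run of repetitions of
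one signal amplifies its bid exponentially, at an exponential cost in
probability. Second, forgetting makes the agents undecided, and so keeps
driving the market into over-reaction.

For logit decision noise we turn this into proofs. We (i) bound the stationary
tail between two power laws, for all $\alpha<\alpha_c$ and arbitrarily weak
forgetting provided $\Gamma$ is large, and for all $\alpha$ provided
$\Gamma>4$ and forgetting is strong, (ii) compute the tail exponent for tabula
rasa starts, when $N\to\infty$ is taken first and $\alpha\to0$ last, and (iii)
show that for such starts and $\Gamma>4$ even the undiscounted game of
\cite{CH} has strongly non-Gaussian bids at finite times. We work directly
with the $N$-agent process, and assume neither mean-field equations nor
ergodicity. To our knowledge, (i) is the first proof of polynomial tails for a
minority game in the thermodynamic limit.

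\section{Definitions and Results}

\subsection{The Minority Game with Finite Score Memory}

Agent $i\in\{1,\dots,N\}$ owns two strategies $R_{i1},R_{i2}\in\{-1,1\}^p$,
where $p=\alpha N$ (rounding plays no role and is ignored). All entries are
independent uniform signs, and they constitute the disorder. Put
\[
\xi_i^\mu=\tfrac12(R^\mu_{i1}-R^\mu_{i2}),\qquad
\omega_i^\mu=\tfrac12(R^\mu_{i1}+R^\mu_{i2}),\qquad
\Omega_\mu=N^{-1/2}\sum_i\omega_i^\mu .
\]
Let $X$ be the $p\times N$ matrix with rows
$x_\mu=N^{-1/2}(\xi^\mu_1,\dots,\xi^\mu_N)$.

The state is the vector $y\in\R^N$ of re-scaled score differences. As in
\cite{CH,BLS}, rounds occur at Poisson times. Our time unit is $p$ rounds, so
each signal $\mu$ is presented at the rings of its own rate one clock. When
$\mu$ is presented, the agents draw independent signs $s_i$ with means
$\tanh y_i$. The total bid and the score revision are then
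\begin{equation}\label{eq:jump}
A=\Omega_\mu+x_\mu\cdot s,\qquad y\ \to\ y-\Gamma A\,x_\mu .
\end{equation}
Between rounds the scores are discounted:
\begin{equation}\label{eq:decay}
dy/dt=-\lambda y .
\end{equation}
For $\lambda=0$ this is, up to the time unit, the process of \cite{CH} with
additive logit noise. In their notation $y=\beta q$ and
$\Gamma=\beta\tilde\eta$, so large $\Gamma$ means fast learning or weak
decision noise. Equation \eqref{eq:decay} is the continuous-time form of the
finite score memory of \cite{MMRZ,CDMP}.

In state $y$ the bid for signal $\mu$ is $A=a_\mu(y)+\zeta$, where $\zeta$ has
mean zero and variance $b_\mu(y)$, with
\[
a_\mu(y)=\Omega_\mu+\sum_i x_{\mu i}\tanh y_i,\qquad
b_\mu(y)=\sum_i x_{\mu i}^2\sech^2y_i\le1 .
\]
Note that $b_\mu$ is also the derivative of $a_\mu$ in the direction $x_\mu$.
Its typical value is
\[
b(y)=\frac1{2N}\sum_i\sech^2y_i .
\]

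\subsection{Statement of the Results}

Let $A_t$ be the bid for a uniformly drawn signal in the state $y(t)$. We
write $F_N(t,z)=\Prob(|A_t|>z)$ at fixed disorder, and $\overline F_N(t,z)$
for its disorder average. The critical point $\alpha_c\approx0.3374$ is the
one at which the susceptibility in \cite{CMZ,CH} diverges. It is fixed,
together with a number $v>0$, by
\begin{equation}\label{eq:ac}
\alpha_c=\erf(v)=2v^2(1+c_v),\qquad
c_v=1-\erf(v)+\frac{2}{v^2\sqrt\pi}\int_0^v x^2e^{-x^2}dx .
\end{equation}

\begin{theorem}\label{th:main}
Let $\alpha,\lambda>0$, and assume one of the following:
\begin{itemize}
\item[(a)] $\alpha<\alpha_c$ and $\Gamma\ge4\exp[K_\alpha(1+1/\lambda)]$,
where $K_\alpha$ is a finite constant depending only on $\alpha$;
\item[(b)] $\Gamma>4$ and
$\lambda\log(\Gamma/4)>4\alpha+2\Gamma(2\alpha+\sqrt\alpha)$.
\end{itemize}
There are $c,C,\kappa\in(0,\infty)$, depending only on
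$\alpha,\lambda,\Gamma$, such that the following holds with probability
tending to one over the disorder. For every initial state, every
$1\le z\le N^{1/(3\kappa)}$ and every $t\ge C\log(2z+\|y(0)\|_1/N)$,
\begin{equation}\label{eq:main}
c\,z^{-\kappa}\le F_N(t,z)\le C\,z^{-2}.
\end{equation}
The process has a stationary law, and \eqref{eq:main} holds for the same $z$
under every stationary law.
\end{theorem}

Thus the tail is polynomial in either order of the limits $t\to\infty$ and
$N\to\infty$. The stationary volatility is bounded in $N$, whereas stationary
moments of order above $\kappa$ grow at least as a power of $N$.

For $\Gamma>4$ and $\lambda>0$ let $\kappa_0$ be the positive solution of
\begin{equation}\label{eq:kappa}
G^{\kappa_0}=1+\lambda\kappa_0,\qquad
G=\min\Big\{\frac\Gamma2-1,\ \sqrt{1+2\lambda}\Big\}.
\end{equation}
It exists and is unique because $0<\log G<\lambda$, and $\kappa_0\ge2$. For
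$0<\Gamma\le4$ put $\kappa_0=\infty$.

\begin{theorem}\label{th:exp}
Let $\Gamma,\lambda>0$ and $y(0)=0$. For every $k>0$ with $k\ne\kappa_0$ there
is $\alpha_0>0$ with the following property. For each $\alpha<\alpha_0$ there
are $c,C>0$ such that, for all $z\ge1$ and $t\ge C\log(2z)$,
\begin{align*}
\limsup_{N\to\infty}\overline F_N(t,z)&\le Cz^{-k}\qquad\text{if }k<\kappa_0,\\
\liminf_{N\to\infty}\overline F_N(t,z)&\ge c\,z^{-k}\qquad\text{if }k>\kappa_0 .
\end{align*}
\end{theorem}

Every exponent in $[2,\infty)$ occurs in this limit. The value $3$ is reached
at $\Gamma=2+2(1+3\lambda)^{1/3}$, and $\kappa_0=2$ for all
$\Gamma\ge2+2\sqrt{1+2\lambda}$.

\begin{theorem}\label{th:zero}
Let $\lambda=0$, $\Gamma>4$, $\alpha>0$ and $y(0)=0$. For every $t>0$ there is
$C<\infty$ such that, for all sufficiently large $z$,
\[
\liminf_{N\to\infty}\overline F_N(t,z)\ge z^{-C\log\log z}.
\]
\end{theorem}

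Below, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the operator norm.
Constants $c,C$ never depend on $N$, and may change from line to line. $N$ is
taken large after all other constants have been fixed.

\section{Microscopic Estimates}

In this section $\alpha,\Gamma>0$ and $\lambda\ge0$ are arbitrary.

\subsection{Typical Disorder and Regular Signals}

Let $X'$ have entries $N^{-1/2}[(\xi_i^\mu)^2-\frac12]$. The norms of $X$ and
$X'$ converge in probability to $(1+\sqrt\alpha)/\sqrt2$ and
$(1+\sqrt\alpha)/2$ \cite{YBK}. Together with Hoeffding's inequality and the
law of large numbers this gives, with probability tending to one,
\begin{equation}\label{eq:typ}
\|X\|,\ \|X'\|\le1+\sqrt\alpha,\qquad|\Omega|^2\le p,\qquad
\|\Omega\|_\infty\le\log N .
\end{equation}
We assume \eqref{eq:typ} from now on. Put $S=2+\alpha^{-1/2}$. Then for
\emph{every} state $y$,
\begin{equation}\label{eq:l2}
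\sum_\nu a_\nu(y)^2\le S^2p,\qquad
\sum_\nu[b_\nu(y)-b(y)]^2\le(1+\sqrt\alpha)^2 .
\end{equation}
In particular $\E A_t^2\le S^2+1$, which proves the upper bound in
\eqref{eq:main}.

Call the signal $\nu$ \emph{$\eps$-regular} at $y$ if $|a_\nu|\le\eps\sqrt N$
and $|b_\nu-b|\le\eps$. Call it \emph{regular} if this holds with
$\eps=N^{-1/4}$. By \eqref{eq:l2}, in any state
\begin{equation}\label{eq:count}
\#\{\nu:\ \nu\text{ is not $\eps$-regular}\}\le C/\eps^2 .
\end{equation}
The functions $b$, $b_\nu$ and $\sqrt{b_\nu}$ are $N^{-1/2}$-Lipschitz in $y$,
since $\sech^2$ and $\sech$ are $1$-Lipschitz and $x_{\nu i}^2\le1/N$. Finally,
Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\frac12\log\frac1{2b(y)}\le\frac1N\sum_i\log\cosh y_i\le\frac{\|y\|_1}N .
\end{equation}

\subsection{Coupling of the Decision Noise}

We use the following theorem of Rio \cite{Rio} (for $k\le2$) and Bobkov
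\cite{Bob} (for all $k\ge1$). If the $Y_i$ are independent and centred, with
total variance one, then the Wasserstein distance of order $k$ between
$\sum_iY_i$ and a standard Gaussian $Z$ is at most
$C_k(\sum_i\E|Y_i|^{k+2})^{1/k}$.

The noise $\zeta$ is a sum of independent centred terms bounded by
$2/\sqrt N$. Its distance from $\sqrt{b_\nu}\,Z$ is therefore at most
$2C_k/\sqrt N$, and all its moments are bounded. This has two consequences.

First, we \emph{couple} copies of the game by giving them the same clocks, and
by generating $\zeta$ at each ring from a common uniform variable through the
quantile function. On the line this coupling attains the Wasserstein distance.
For two copies in states $y,y'$ we thus have
\begin{equation}\label{eq:couple}
\|\zeta-\zeta'\|_{L^k}\le C_k\,(1+|y-y'|)/\sqrt N .
\end{equation}
Second, if $b_\mu(y)$ is bounded below by a positive constant, then $\zeta$
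falls in each of $[1,2]$ and $[-2,-1]$ with probability bounded below. The bid
for $\mu$ then satisfies
\begin{equation}\label{eq:seed}
\Prob\big(\max\{1,|a_\mu|\}\le|A|\le|a_\mu|+2\big)\ge c ,
\end{equation}
where $c$ depends only on that constant.

\subsection{Response to a Single Presentation}\label{sec:single}

The \emph{$\mu$-free process} is the game with the clock of $\mu$ switched off.

\begin{lemma}\label{lem:short}
For the $\mu$-free process started at any $y$, and for $s\le1$,
\[
\E\sup_{s'\le s}|y(s')-e^{-\lambda s'}y|^2\le CsN,\qquad
\E\sup_{s'\le s}|b(y(s'))-b(y)|^2\le Cs .
\]
The second bound also holds for $b_\mu$.
\end{lemma}

\begin{proof}
We have $y(s)-e^{-\lambda s}y=-\Gamma e^{-\lambda s}X^{T}Y(s)$, where
$Y_\nu(s)$ is the sum of $e^{\lambda s'}A$ over the presentations of $\nu$ at
times $s'\le s$. By \eqref{eq:l2}, the compensator of $Y$ has norm at most
$Cs\sqrt N$, and its martingale part has mean square norm at most $CsN$.
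Doob's inequality gives the first bound. The others follow from the Lipschitz
property and from $|\sech^2(e^{-\lambda s}y_i)-\sech^2y_i|\le\lambda s$.
\end{proof}

Given a state $y$ and a bid $A$ for $\mu$, the \emph{two futures} $y^\pm(s)$
are the coupled $\mu$-free processes started at
\[
y^+(0)=y-\Gamma Ax_\mu,\qquad y^-(0)=y .
\]
They describe what happens if $\mu$ is, or is not, presented. We cannot predict
$a_\mu$ along either future, since $y$ may be correlated with the disorder in
an arbitrary way. But we can predict the difference, and this shows that
$a_\mu$ is large in at least one of them.

\begin{lemma}\label{lem:two}
Let $b_0,\delta>0$ and $\theta=\min\{1,\Gamma b_0/4\}$. There is
$\tau_*\in(0,1]$ such that the following holds for large $N$. Suppose that
$b(y)\ge b_0$, that $\mu$ is regular at $y$, that $1\le|A|\le2N^{1/4}$ and
that $s\le\tau_*$. Then with probability at least $0.9$,
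\[
\max_\pm|a_\mu(y^\pm(s))|\ \ge\
\begin{cases}
(1+\delta)|A|&\text{if }\Gamma b(y)>2+4\delta,\\
\theta|A|&\text{otherwise.}
\end{cases}
\]
\end{lemma}

\begin{proof}
Write $y^+(s)-y^-(s)=-\Gamma Ae^{-\lambda s}x_\mu+X^Tw(s)$. Here $w(0)=0$, $w$
decays at rate $\lambda$, and at a presentation of $\nu\ne\mu$ the component
$w_\nu$ jumps by $-\Gamma(a_\nu^+-a_\nu^-+\zeta^+-\zeta^-)$. We have
$|a(y^+)-a(y^-)|\le\|X\|\,|y^+-y^-|$. With \eqref{eq:couple} and $|A|\ge1$ this
gives
\[
\frac{d}{ds}\E|w|^2\le C(A^2+\E|w|^2),\qquad\text{so}\qquad
\E|w(s)|^2\le CsA^2 .
\]
Removing $X^Tw$ from $y^+(s)$ changes $a_\mu(y^+(s))$ by at most $C|w|$. By
the mean value theorem the remaining difference is
$-\Gamma Ae^{-\lambda s}b_\mu(y')$, where $|y'-y^-(s)|\le\Gamma|A|$.
Lemma~\ref{lem:short} and the regularity of $\mu$ now yield
\[
\E\,\big|a_\mu(y^+(s))-a_\mu(y^-(s))+\Gamma b(y)A\big|
\le C(\sqrt s+N^{-1/4})|A| .
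\]
By Markov's inequality, with probability at least $0.9$ one of the two values
$|a_\mu(y^\pm(s))|$ is at least
$\frac12[\Gamma b(y)-10C(\sqrt s+N^{-1/4})]\,|A|$. It remains to take $\tau_*$
small.
\end{proof}

To use the lemma we construct the clock of $\mu$ from a rate two Poisson
process of \emph{opportunities}. At each opportunity a bid $A$ is drawn, and a
fair coin decides whether $\mu$ is really presented with that bid. Until the
next opportunity the game follows $y^+$ or $y^-$ accordingly. The coin is
independent of $A$, of the gap to the next opportunity, and of the pair of
futures. Therefore, \emph{if with probability $P$ at least one future has a
given property, then the actual game has it with probability at least $P/2$.}

\section{The Energy Balance}

We now show that, under the hypotheses of Theorem~\ref{th:main}, a suitable
non-negative function decreases whenever the market fails to over-react.

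\subsection{The Role of the Critical Point}

\begin{lemma}\label{lem:ac}
For $\alpha<\alpha_c$ there is $\rho=\rho(\alpha)\in(0,1)$ such that
\[
\mathcal H=\min_{m\in[-\rho,\rho]^N}N^{-1}|\Omega+Xm|^2\ \to\ 0
\quad\text{in probability.}
\]
\end{lemma}

\begin{proof}
Let $f(Z)$ be $Z/(\sqrt2v)$ clipped to $[-1,1]$, with $v$ as in \eqref{eq:ac}.
Then $\E f^2=c_v$ and $\E Zf=\erf(v)/(\sqrt2v)$, so that
$(\E Zf)^2/(1+\E f^2)=\alpha_c$. Choose $\rho<1$ with
\[
\alpha'=\frac{\rho^2(\E Zf)^2}{1+\rho^2\E f^2}>\alpha .
\]

Suppose first that all $\omega_i^\mu,\xi_i^\mu$ are independent centred
Gaussians of variance $\frac12$. Then
$\Omega+Xm=(2N)^{-1/2}\,\mathsf Y\,(\sqrt N,m)$, where $\mathsf Y$ is a
standard Gaussian $p\times(N+1)$ matrix. Let $\mathcal C$ be the cone generated
by $\{\sqrt N\}\times[-\rho,\rho]^N$. Its statistical dimension is
\[
d(\mathcal C)=\E\Big(\sup_{x\in\mathcal C,\,|x|\le1}g\cdot x\Big)^2,
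\]
with $g$ a standard Gaussian vector. The choice $m_i=\rho f(g_i)$ shows that
$d(\mathcal C)\ge(\alpha'-o(1))N$. By \cite[Theorem I]{ALMT}, a uniformly
random subspace of codimension $p$ meets a closed convex cone $\mathcal C$
non-trivially with probability tending to one, provided
$(d(\mathcal C)-p)/\sqrt N\to\infty$. Applied to the kernel of $\mathsf Y$,
this gives $\Prob(\mathcal H=0)\to1$. Since $\mathcal H\le|\Omega|^2/N$, also
$\E\mathcal H\to0$.

We pass to the true disorder by Lindeberg's method, as in \cite{KM}. Let
$\Sigma$ be the $N$-fold product of a regular grid of $n$ points in
$[-\rho,\rho]$. Put $\psi=\Omega+Xm$ and
\[
\Phi=-\frac1{\beta'N}\log\sum_{m\in\Sigma}e^{-\beta'|\psi|^2}.
\]
Always $\mathcal H\le\Phi+(\log n)/\beta'$, and in the Gaussian case
$\E\Phi\le2\E\mathcal H+C/n^2$.

The true pairs $\chi=(\omega_i^\mu,\xi_i^\mu)$ are independent, and have the
same mean and covariance as the Gaussian ones. Exchange them one at a time,
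and expand $\Phi$ along the ray from $0$ to $\chi$. The terms of order at most
two agree in expectation. The third derivative is bounded by
\[
C(\beta')N^{-5/2}|\chi|^3\big(1+\langle|\psi_\mu|^3\rangle\big),
\]
where $\langle\cdot\rangle$ is the Gibbs average on $\Sigma$. The weight
$e^{-\beta'\psi_\mu^2}$ decreases with $|\psi_\mu|$, so deleting it can only
increase $\langle|\psi_\mu|^3\rangle$. After this deletion the Gibbs measure
does not involve row $\mu$. Averaging over the rest of that row then bounds
$\langle|\psi_\mu|^3\rangle$ by $C(1+|\chi|^3)$. The $pN$ exchanges therefore
alter $\E\Phi$ by $O(N^{-1/2})$. Letting $N$, $\beta'$ and $n$ tend to
infinity, in that order, gives $\E\mathcal H\to0$ for the true disorder.
\end{proof}

We treat the two cases of Theorem~\ref{th:main} together. In case (a) let
$\rho$ be as in the lemma, let $m$ be a minimizer, and put $h=1/(\Gamma S)$. In
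case (b) put $\rho=0$, $m=0$ and $h=1$. In both cases, with probability tending
to one, $\psi=\Omega+Xm$ satisfies
\begin{equation}\label{eq:psi}
|\psi|\le h\sqrt p,\qquad\|\psi\|_\infty=o(\sqrt N).
\end{equation}
Moreover
\begin{equation}\label{eq:D}
D=\frac\lambda\alpha\Big[\frac{1-\rho}2\log\frac\Gamma4-\rho\Big]
-2-\Gamma hS>0 .
\end{equation}
In case (b) this is the hypothesis. In case (a) it holds with
$K_\alpha=6/(1-\rho)$. Until the end of section~\ref{sec:tails} we fix a
disorder obeying \eqref{eq:typ} and \eqref{eq:psi}.

\subsection{Gain and Loss of Energy}

Define the energy
\[
V(y)=\frac1p\sum_i\big[\log\cosh y_i-m_iy_i+1\big].
\]
Each summand is $2$-Lipschitz, and
$(1-\rho)\|y\|_1\le pV(y)\le2\|y\|_1+N$. Hence, by Lemma~\ref{lem:short}, the
$\mu$-free process satisfies
\begin{equation}\label{eq:Vshort}
\E\sup_{s'\le s}|V(y(s'))-V(y)|^2\le C(1+V(y))^2s\qquad(s\le1).
\end{equation}

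Between rounds $dV/dt=-\lambda Q$, where
$Q=p^{-1}\sum_iy_i(\tanh y_i-m_i)$. We have
\begin{equation}\label{eq:Q}
Q\ge V-\frac1\alpha,\qquad
Q\ge\frac1\alpha\Big[\frac{1-\rho}2\log\frac1{2b}-\rho\Big].
\end{equation}
The first bound follows from the convexity of $V$. The second follows from
\eqref{eq:jensen}, since
\[
y_i(\tanh y_i-m_i)\ge(1-\rho)y_i\tanh y_i-\rho|y_i|(1-\tanh|y_i|)
\ge(1-\rho)\log\cosh y_i-\rho .
\]

At a presentation of $\nu$, Taylor's formula gives
$p\,\Delta V=-\Gamma A(a_\nu-\psi_\nu)+\frac12\Gamma^2A^2b_\nu(y')$, with $y'$
between the old and the new state. Since $a_\nu=A-\zeta$, this reads
\begin{equation}\label{eq:dV}
p\,\Delta V=\Gamma A(\zeta+\psi_\nu)
+\Gamma\Big[\frac{\Gamma b_\nu(y')}2-1\Big]A^2 .
\end{equation}
By \eqref{eq:l2} and \eqref{eq:psi}, the expected sum of $|\Delta V|$ per unit
time is at most a constant $C_1$, in any state. With \eqref{eq:Q} we obtain
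\begin{equation}\label{eq:mean}
\E V(y(t))\le e^{-\lambda t}V(y(0))+C_1/\lambda+1/\alpha .
\end{equation}
The process is Feller and $V$ has compact sublevel sets. A stationary law
therefore exists, by the Krylov--Bogoliubov argument.

\subsection{Cooling in the Absence of Over-Reaction}

\begin{lemma}\label{lem:cool}
There are $\delta\in(0,1)$ and $M_0$ with the following property. Let
$M\ge M_0$, let $\tau>0$ be sufficiently small given $M$, and let $N$ be large.
Suppose that $V(y)\le M+2$, and that
\[
\Gamma b(y)\le2+5\delta\qquad\text{or}\qquad V(y)\ge M-1 .
\]
Then for each $s\in[\tau/2,\tau]$ the $\mu$-free process started at $y$
satisfies $V(y(s))\le V(y)-Ds/2$ with probability at least $0.9$.
\end{lemma}

\begin{proof}
Suppose that $V(y)\ge M-1$. By \eqref{eq:Vshort}, $V\ge M-2$ throughout $[0,s]$
with probability at least $0.95$ if $\tau$ is small. By Markov's inequality the
jumps add at most $20C_1s$, also with probability at least $0.95$. In view of
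\eqref{eq:Q} it suffices that $\lambda(M_0-2-1/\alpha)\ge20C_1+D$.

Suppose now that $\Gamma b(y)\le2+5\delta$, and put
$\eps=2\delta/(\Gamma+2\Gamma^2)$. Outside an event of probability
$C(\delta)s$, the following three statements hold during $[0,s]$:
\begin{itemize}
\item $\Gamma b\le2+6\delta$, by Lemma~\ref{lem:short};
\item each presented signal is $\eps$-regular just before its presentation, by
\eqref{eq:count};
\item each noise term obeys $|\zeta|\le\eps\sqrt N$, since by Chebyshev's
inequality violations occur at rate at most $\alpha/\eps^2$.
\end{itemize}
Then $|A|\le2\eps\sqrt N$ in every round, and in \eqref{eq:dV} we have
$\Gamma b_\nu(y')\le2+6\delta+\Gamma\eps+2\Gamma^2\eps=2+8\delta$.

The second terms of \eqref{eq:dV} thus add at most
$4\delta\Gamma p^{-1}\sum A^2$ to $V$, the sum being over all rounds in
$[0,s]$. By Markov's inequality this is at most $80\delta\Gamma(S^2+1)s$,
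outside an event of probability $0.05$.

The contribution of the first terms has compensator
\[
\frac\Gamma p\int_0^s\sum_{\nu\ne\mu}(b_\nu+a_\nu\psi_\nu)\,ds'
\le\big(2+6\delta+\Gamma hS+o(1)\big)s ,
\]
by \eqref{eq:l2} and \eqref{eq:psi}. Its martingale part has variance at most
$C(1+\|\psi\|_\infty^2)/p=o(1)$.

Finally, by \eqref{eq:Q}, discounting removes at least
\[
\frac{\lambda s}\alpha\Big[\frac{1-\rho}2\log\frac\Gamma{4+12\delta}-\rho\Big].
\]
Altogether $V(y(s))-V(y)\le(-D+C\delta)s+o(1)$, outside an event of probability
$0.05+C(\delta)s+o(1)$. Choose $\delta$ with $C\delta\le D/4$, then $\tau$
small, and then $N$ large.
\end{proof}

\section{Power-Law Tails}\label{sec:tails}

We now prove the lower bound of Theorem~\ref{th:main}. We amplify the bid of
one signal while the market over-reacts. At other times we merely keep that bid
from collapsing, and charge the loss to the decrease of $V$.

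\subsection{Choice of Constants}

Take $\delta$ from Lemma~\ref{lem:cool}. Put $C_2=1+C_1/\lambda+1/\alpha$ and
$M=\max\{M_0,8C_2\}$. By \eqref{eq:jensen} there is $b_0>0$ such that $b\ge b_0$
whenever $V\le M+2$. Take $\theta$ and $\tau_*$ from Lemma~\ref{lem:two}. Fix
$\tau_1\le\tau_*$ to which Lemma~\ref{lem:cool} applies, and put
\[
K=\frac{5\,[1+\log(1/\theta)]}{D\tau_1},\qquad\gamma=\frac12\log(1+\delta).
\]
By \eqref{eq:Vshort} we can choose $\tau_2\le\tau_1$ so that, from any state
with $V\le M+2$, the $\mu$-free process raises $V$ by at most
$\frac12\min\{1,\gamma/K\}$ during a time $\tau_2$, with probability at least
$0.9$. Fix a signal $\mu$ and define
\[
\ell(y)=\log\max\{1,|a_\mu(y)|\},\qquad\Psi(y)=\ell(y)-KV(y).
\]

\subsection{A Single Step}

Let $y$ be the state just before an opportunity, and $y'$ the state just before
the next one. Suppose that $V(y)\le M+1$ and that $\mu$ is regular at $y$. We
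claim that, with conditional probability at least a constant $c_1\in(0,1)$,
\begin{equation}\label{eq:step}
\text{the gap lies in }[\tau_2/2,\tau_1],\qquad V(y')\le M+1,\qquad
\Psi(y')\ge\Psi(y)+\gamma .
\end{equation}
By \eqref{eq:seed} we may assume, at the cost of a constant factor in
probability, that $e^{\ell(y)}\le|A|\le2N^{1/4}$. The values of $b$ and $V$ at
$y^+(0)$ then differ from those at $y$ by $O(N^{-1/4})$. There are two cases.

\emph{Case 1: $\Gamma b(y)>2+4\delta$ and $V(y)<M$.} Require the gap to lie in
$[\tau_2/2,\tau_2]$. With probability at least $0.7$, the conclusion of
Lemma~\ref{lem:two} holds, and both futures end with
$V\le V(y)+\min\{1,\gamma/K\}$. In one of them $\ell$ has grown by at least
$2\gamma$, so $\Psi$ has grown by at least $\gamma$.

\emph{Case 2: $\Gamma b(y)\le2+4\delta$ or $V(y)\ge M$.} Require the gap to lie
in $[\tau_1/2,\tau_1]$. Lemma~\ref{lem:cool} applies to both futures. With
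probability at least $0.7$, the conclusion of Lemma~\ref{lem:two} holds, and
both futures end with $V\le V(y)-D\tau_1/5$. In one of them $\ell$ has dropped
by at most $\log(1/\theta)$, so $\Psi$ has grown by at least $1\ge\gamma$.

In both cases the coin selects a favourable future with probability at least
$\frac12$. This proves \eqref{eq:step}.

We also need a \emph{closing step}, for an opportunity which precedes the
observation time $t$ by at most $\tau_1$. Make the same assumptions on $y$, and
reduce $c_1$ if necessary. By \eqref{eq:seed} and Lemma~\ref{lem:two}, with
probability at least $c_1$ there is no further opportunity up to time $t$, and
$\ell(y(t))\ge\ell(y)-\log(1/\theta)$.

\subsection{Iteration}

Let $T\ge2$ and $t\ge T+\lambda^{-1}\log(1+V(y(0)))$. By \eqref{eq:mean},
$\E V\le C_2$ throughout $[t-T,t]$. The expected number of opportunities in
$[t-T,t-T+1]$ at which $V>M$ is therefore at most $2C_2/M\le\frac14$. So, with
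probability at least $1-e^{-2}-\frac14>\frac12$, this interval contains an
opportunity and $V\le M$ at the first one.

Starting there, require \eqref{eq:step} at successive opportunities until $t$
is at most $\tau_1$ away, and then require the closing step. If $\mu$ is ever
irregular at an opportunity, stop and count the run as successful. At most
$2T/\tau_2+1$ steps are needed. By the strong Markov property the run succeeds
with probability at least $\frac12c_1^{2T/\tau_2+1}$.

A successful run which was not stopped contains at least $(T-1)/\tau_1-1$ steps
of type \eqref{eq:step}. Initially $\Psi\ge-KM$, and always $\ell\ge\Psi$.
Hence
\[
\ell(y(t))\ge\gamma\Big[\frac{T-1}{\tau_1}-1\Big]-KM-\log\frac1\theta .
\]
For $T=C_3\log(2z)$, with $C_3$ a large constant, this implies
$|a_\mu(y(t))|>z+2$. The bid for $\mu$ then exceeds $z$ in modulus with
probability at least $\frac34$, because $\zeta$ has variance at most one.

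It remains to discard the stopped runs. Their probability is at most
\[
2\int_{t-T}^t\Prob\big(\mu\text{ is irregular at }y(s)\big)\,ds .
\]
By \eqref{eq:count}, the average of this quantity over $\mu$ is at most
$CTN^{-1/2}$. With $\kappa=2C_3\tau_2^{-1}\log(1/c_1)$ we conclude that
\[
F_N(t,z)\ge c\,z^{-\kappa}-CN^{-1/2}\log(2z).
\]
For $z\le N^{1/(3\kappa)}$ and large $N$ the second term is less than half the
first. Our condition on $t$ holds when $t\ge C\log(2z+\|y(0)\|_1/N)$, so
\eqref{eq:main} follows. For a stationary law, integrate over $y(0)$, let
$t\to\infty$ and use Fatou's lemma. Theorem~\ref{th:main} is proved.\qed

\section{The Tail Exponent in the Crowded Limit}

From now on $y(0)=0$, so that $y=X^TU$ with $U\in\R^p$. The vector $U$ starts
at zero and decays at rate $\lambda$, and $U_\nu$ jumps by $-\Gamma A$ when
$\nu$ is presented. We write $u=U/\sqrt N$, and $e_\mu$ for the basis vectors
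of $\R^p$. The Jacobian of $a$ with respect to $U$ is
\[
H(U)=X\diag(\sech^2y_i)X^T,\qquad H_{\mu\mu}=b_\mu,\qquad\|H\|\le\|X\|^2 .
\]
For two states, $a(U)-a(U')=\tilde H(U-U')$, where $\tilde H$ is the average of
$H$ along the segment between them.

\subsection{Decoupling of the Signals}

Let $\xi\in\R^p$ be distributed as one agent's vector
$\xi_i=(\xi_i^1,\dots,\xi_i^p)$. Define
\[
\bar H(u)=\E\big[\xi\xi^T\sech^2(\xi\cdot u)\big],\qquad
B(r)=\tfrac12\E\sech^2\big(Z\sqrt{r/2}\big).
\]
The function $B$ is continuous and strictly decreasing, from $\frac12$ to $0$.

\begin{lemma}\label{lem:hess}
Given $R,\eps>0$, the following holds for all sufficiently small $\alpha$, with
probability tending to one. For all $|u|\le R$ and all $\mu$,
\begin{align}
\|H-\tfrac12I\|&\le\eps+C|u|^2,\label{eq:H1}\\
|He_\mu-B(|u|^2)e_\mu|&\le\eps+C\|u\|_\infty,\label{eq:H2}\\
|N^{-1/2}a-B(|u|^2)u|&\le\sqrt\alpha+R\eps+C\|u\|_\infty .\label{eq:H3}
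\end{align}
Here $C$ depends only on $R$.
\end{lemma}

\begin{proof}
We first show that $\|H-\bar H(u)\|\le\eps$ for all $|u|\le R$. For a unit
vector $n$,
\[
n\cdot Hn=\frac1N\sum_i(\xi_i\cdot n)^2\sech^2(\xi_i\cdot u).
\]
The variables $\xi\cdot n$ are uniformly sub-Gaussian. We can thus fix
$\Lambda$, independent of $p$ and $n$, with
$\E[(\xi\cdot n)^2-\Lambda]_+\le\eps/5$. Consider the averages over $i$ of
\[
\min\{(\xi_i\cdot n)^2,\Lambda\}\sech^2(\xi_i\cdot u)\qquad\text{and}\qquad
[(\xi_i\cdot n)^2-\Lambda]_+ .
\]
When $\|X\|\le2$, these averages and their means are $C(\Lambda)$-Lipschitz in
$(u,n)$. It suffices to control them on a net of $e^{C'p}$ points. At each
point Bernstein's inequality bounds the probability of a deviation $\eps/10$ by
$2e^{-c'N}$. As $c',C'$ do not depend on $\alpha$, for small $\alpha$ both
averages are uniformly within $\eps/5$ of their means. The claim follows.

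Now \eqref{eq:H1} follows from $1-\sech^2y\le y^2$. For \eqref{eq:H2}, setting
$u_\mu$ to zero changes $\bar H(u)e_\mu$ by at most $|u_\mu|$. It turns this
vector into $\frac12\E[\sech^2Y]\,e_\mu$, where
$Y=\sum_{\nu\ne\mu}\xi^\nu u_\nu$. Replacing the $\xi^\nu$ one by one with
Gaussians shows that $\frac12\E\sech^2Y=B(|u|^2)+O(\|u\|_\infty)$.

Lastly, $a=\Omega+\int_0^1H(sU)U\,ds$. So $N^{-1/2}a$ is within
$\sqrt\alpha+R\eps$ of $\E[\xi\tanh(\xi\cdot u)]$. Component $\mu$ of the
latter vector is
\[
\tfrac14\E[\tanh(Y+u_\mu)-\tanh(Y-u_\mu)]
=u_\mu\big[B(|u|^2)+O(\|u\|_\infty)\big],
\]
which proves \eqref{eq:H3}.
\end{proof}

\subsection{Removal of One Signal}\label{sec:cavity}

In the rest of the paper, unconditional expectations include the disorder. They
are restricted to the event \eqref{eq:typ}, and to the event of
Lemma~\ref{lem:hess} wherever that lemma is used. The estimates of this
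subsection hold for all $\alpha>0$ and $\lambda\ge0$, with constants that are
uniform in $\alpha\le1$.

Couple $U$ with the $\mu$-free process $U^\circ$ started at zero. Put
$\Delta=U-U^\circ$ and $\phi=a_\mu(U^\circ)$. The path $y^\circ=X^TU^\circ$ is
independent of the strategy entries for $\mu$. Given $y^\circ$, the variable
$\sqrt N\phi$ is thus a sum of $N$ independent centred terms bounded by one.
Hence
\begin{equation}\label{eq:phi}
\E|\phi(t)|^k\le C_k\qquad\text{for all }t\text{ and }k .
\end{equation}

At a presentation of $\nu$ the component $\Delta_\nu$ becomes
$(1-\Gamma/2)\Delta_\nu+\eta_\nu$, where
\[
\eta_\nu=-\Gamma\big[(\tilde H-\tfrac12I)\Delta\big]_\nu-\Gamma\times
\begin{cases}\zeta-\zeta^\circ&(\nu\ne\mu),\\ \phi+\zeta&(\nu=\mu).\end{cases}
\]
Let $k\ge2$. Taking $L^k$ norms over the decision noise only, \eqref{eq:couple}
gives
\[
\sum_\nu\|\eta_\nu\|_{L^k}^2\le
C\big[(\|\tilde H-\tfrac12I\|^2+\alpha)|\Delta|^2+1+\phi^2\big].
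\]
Fix $G_1>\max\{1,|\Gamma/2-1|\}$. The presentation raises $|\Delta|^2$ by at
most $(G_1^2-1)\Delta_\nu^2+C\eta_\nu^2$. Apply Minkowski's inequality in
$L^{k/2}$. Then sum over $\nu$, using that
$x\mapsto(|\Delta|^2+x)^{k/2}-|\Delta|^k$ is superadditive on $[0,\infty)$. We
find that the drift of $|\Delta|^k$ is at most
\begin{equation}\label{eq:drift}
\Big[\big(G_1^2+C\|\tilde H-\tfrac12I\|^2+C\alpha\big)|\Delta|^2
+C(1+\phi^2)\Big]^{k/2}-(1+k\lambda)|\Delta|^k .
\end{equation}

Since $\tilde H$ is bounded, Gronwall's inequality and \eqref{eq:phi} bound
$\E|\Delta|^4$ on finite time intervals. Now $U_\mu=\Delta_\mu$ and
$|a_\mu|\le|\phi|+C|\Delta|$. Therefore
\begin{equation}\label{eq:four}
\sup_{s\le t}\E\big[U_\mu(s)^4+a_\mu(s)^4\big]\le C(t)
\qquad\text{for every }\mu .
\end{equation}
For fixed $t$ this has two consequences.
\begin{itemize}
\item[(A)] With probability tending to one, $\|u\|_\infty\le N^{-1/8}$
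throughout $[0,t]$. Indeed $|U_\nu|$ grows only at presentations of $\nu$, and
the expected number of rounds which leave the updated component above $N^{3/8}$
in modulus is at most $C(t)\,pN^{-3/2}$.
\item[(B)] The squared jumps of $|u|^2$ on $[0,t]$ have expected sum at most
$C(t)/N$. So the largest jump and the martingale part of $|u|^2$ tend to zero
in probability, uniformly on $[0,t]$.
\end{itemize}
The drift of $|u|^2$ is
\begin{equation}\label{eq:udrift}
|u-\Gamma N^{-1/2}a|^2-(1+2\lambda)|u|^2+\Gamma^2N^{-1}\sum_\nu b_\nu .
\end{equation}

\subsection{Self-Tuning of the Gain}

Let $\lambda>0$, and let $r_*$ be the least $r\ge0$ with
$\Gamma B(r)-1\le\sqrt{1+2\lambda}$. If $\Gamma>4$ then $\Gamma B(r_*)-1=G$. If
$\kappa_0>2$ then $r_*=0$. For $\eps_1\in(0,1)$ define the convex set
\[
\cG=\big\{U:\ |u|^2\le r_*+\eps_1,\ \|u\|_\infty\le N^{-1/8}\big\}.
\]

\begin{lemma}\label{lem:conf}
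Given $\eps_1$, let $\alpha$ be sufficiently small. Then for every fixed $t$,
both $U$ and $U^\circ$ remain in $\cG$ during $[0,t]$ with probability tending
to one.
\end{lemma}

\begin{proof}
The function $[(1-\Gamma B(r))^2-1-2\lambda]\,r$ is continuous and strictly
negative on the band $r_*+\eps_1/2\le r\le r_*+\eps_1$. Take $\eps$ and
$\alpha$ small in \eqref{eq:H3}, with $R^2=r_*+1$. Then the drift
\eqref{eq:udrift} is negative whenever $|u|^2$ is in this band and
$\|u\|_\infty\le N^{-1/8}$. By (A) and (B), the probability of crossing the
band upwards during $[0,t]$ tends to zero. On $[0,t]$ the law of $U^\circ$ is
that of $U$ conditioned on an event of probability $e^{-t}$, so the same holds
for $U^\circ$.
\end{proof}

\subsection{The Upper Bound}

For $k\le2$ the upper bound of Theorem~\ref{th:exp} follows from
\eqref{eq:l2}. Let $2<k<\kappa_0$. Then $r_*=0$, and we can choose $G_1$ in
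\eqref{eq:drift} with $G_1^k<1+k\lambda$.

Let $\sigma$ be the first time at which $U$ or $U^\circ$ leaves $\cG$. Before
$\sigma$ we have $\|\tilde H-\frac12I\|\le\eps+C\eps_1$, by \eqref{eq:H1}. If
$\eps_1$, $\eps$ and $\alpha$ are small, the drift \eqref{eq:drift} is then at
most $-c|\Delta|^k+C(1+|\phi|^k)$. Apply this to $e^{ct}|\Delta|^k$, stopped at
$\sigma$, and use \eqref{eq:phi}. We get
\[
\E\big[|\Delta(t)|^k;\ \sigma>t\big]\le C,
\]
with $C$ independent of $t$. The bid for $\mu$ is at most
$|\phi|+C|\Delta|+|\zeta|$ in modulus, and $\Prob(\sigma\le t)\to0$ by
Lemma~\ref{lem:conf}. Markov's inequality gives
$\limsup_N\overline F_N(t,z)\le Cz^{-k}$.

\subsection{The Lower Bound}

Let $\Gamma>4$ and $k>\kappa_0$. We again compare two futures, but now over
long windows, so that the constant factors lost in the comparison do not affect
the exponent. For positive integers $n,L$ put
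\[
W=\tfrac12G^ne^{-\lambda(L+2)} .
\]

\begin{lemma}\label{lem:long}
Given $n$ and $L$, let $\eps_1$ and then $\alpha$ be sufficiently small, and
let $N$ be large. Start two coupled copies at $U^-=U\in\cG$ and
$U^+=U-\Gamma Ae_\mu$, where $|A|\ge1$. Run them for a time $s\le L+2$, during
which $\mu$ is presented to both at exactly $n$ prescribed times. Then with
probability at least $\frac12$, either one of them leaves $\cG$, or
$\max_\pm|a_\mu(U^\pm(s))|\ge W|A|$.
\end{lemma}

\begin{proof}
Constants in this proof may depend on $n$ and $L$, but not on $\alpha\le1$. Fix
a small $\eps_2\in(0,G-1)$. By \eqref{eq:H2} we can arrange that
$\alpha\le\eps_2^2$ and that, as long as both copies are in $\cG$,
\begin{equation}\label{eq:gain}
|\tilde He_\mu-\tilde H_{\mu\mu}e_\mu|\le\eps_2,\qquad
\Gamma\tilde H_{\mu\mu}-1\ge G-\eps_2>1 .
\end{equation}
Stop both copies when one of them leaves $\cG$. Write $U^+-U^-=d\,e_\mu+w$ with
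$w_\mu=0$. As in Lemma~\ref{lem:two}, Gronwall's inequality gives
$\E(d^2+|w|^2)\le CA^2$; each of the $n$ presentations of $\mu$ costs only a
constant factor. Using \eqref{eq:gain} and \eqref{eq:couple} we then obtain
\[
\frac d{ds}\E|w|^2\le C\,\E\big[|w|^2+\eps_2^2d^2+\alpha(1+d^2+|w|^2)\big],
\qquad\text{so}\qquad\E|w|^2\le C\eps_2^2A^2 .
\]
Initially $d=-\Gamma A$. Between presentations of $\mu$ it decays at rate
$\lambda$, and at each of them
\[
d\ \to\ (1-\Gamma\tilde H_{\mu\mu})\,d+O\big(|w|+|\zeta^+-\zeta^-|\big).
\]
At the final time, $a_\mu(U^+)-a_\mu(U^-)=\tilde H_{\mu\mu}d+O(|w|)$. By
Markov's inequality, with probability at least $\frac12$ either the copies were
stopped or these $n+1$ errors add up to at most $C\eps_2|A|$. In the latter
case \eqref{eq:gain} gives
\[
|a_\mu(U^+(s))-a_\mu(U^-(s))|\ge
\big[2(G-\eps_2)^ne^{-\lambda(L+2)}-C\eps_2\big]|A| .
\]
For small $\eps_2$ this is at least $2W|A|$.
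\end{proof}

Divide $[t-J(L+1),t]$ into $J$ windows of length $L+1$. In each window, require
that the first opportunity falls within the first unit of time, and that $\mu$
is presented exactly $n$ times in the remainder of the window. At the first
opportunity require also that $|A|\ge\max\{1,|a_\mu|\}$. Here \eqref{eq:seed}
applies, because $b_\mu\ge2/\Gamma$ on $\cG$ by \eqref{eq:gain}.

Apply Lemma~\ref{lem:long} to the two outcomes of the coin at that opportunity.
The copies run until the first opportunity of the next window, or until $t$ in
the last window. We find that each window either takes the game out of $\cG$,
or produces a new value of $|a_\mu|$ at least $W$ times the old value of
$\max\{1,|a_\mu|\}$, with conditional probability at least
\[
P_*=c\,e^{-L}L^n/n!\,.
\]
Here $c$ depends only on $\Gamma$. By Lemma~\ref{lem:conf},
\begin{equation}\label{eq:WJ}
\liminf_{N\to\infty}\Prob\big(|a_\mu(y(t))|\ge W^J\big)\ge c\,P_*^J
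\qquad\text{for }t\ge J(L+1).
\end{equation}

Choose $n=\lceil\vartheta L\rceil$ with
$\vartheta=G^{\kappa_0}=1+\lambda\kappa_0$. As $L\to\infty$, Stirling's formula
gives
\[
\frac{\log W}L\to\vartheta\log G-\lambda,\qquad
-\frac{\log P_*}L\to\vartheta\log\vartheta-\vartheta+1
=\kappa_0(\vartheta\log G-\lambda).
\]
The second limit is positive since $\vartheta>1$. So we can fix $L$ with $W>1$
and $P_*\ge W^{-k}$. Take the least $J$ with $W^J>z+2$ in \eqref{eq:WJ}. This
gives $\liminf_N\overline F_N(t,z)\ge cz^{-k}$ for $t\ge C\log(2z)$, and
completes the proof of Theorem~\ref{th:exp}.\qed

\section{The Game without Forgetting}

We finally prove Theorem~\ref{th:zero}. By \eqref{eq:l2} the drift
\eqref{eq:udrift} is at most $C(1+|u|^2)$. Together with (B) of
section~\ref{sec:cavity}, this gives $|u(s)|^2\le e^{Cs}-1+o(1)$ on $[0,t]$,
with probability tending to one. By \eqref{eq:jensen},
$b\ge\frac12\exp(-2\|X\|\,|u|)$. Since $\Gamma>4$, there are $b_0,\delta>0$ and
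$t_0\in(0,t)$ such that
\[
b\ge b_0\ \text{ on }[0,t],\qquad\Gamma b>2+4\delta\ \text{ on }[0,t_0],
\]
with probability tending to one. By \eqref{eq:count}, a uniformly drawn $\mu$
is regular at all its opportunities in $[0,t]$, also with probability tending
to one. As in section~\ref{sec:tails}, we stop a run if one of these properties
fails, and subtract $o(1)$ at the end.

Let $n$ be large. Require the first $n+1$ gaps between opportunities, counted
from time zero, to lie in $[t_0/4n,t_0/2n]$. By \eqref{eq:seed} and
Lemma~\ref{lem:two}, each of the $n$ steps between these opportunities meets
this requirement and multiplies $\max\{1,|a_\mu|\}$ by at least $1+\delta$,
with conditional probability at least $c/n$. We then reach time $t$ with gaps
in $[\tau_*/2,\tau_*]$ and a closing step. There are at most $2t/\tau_*+1$ such
steps. Each has probability at least $c$ and loses at most a factor $\theta$.
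Hence
\[
\liminf_{N\to\infty}\Prob\big(|a_\mu(y(t))|\ge c(1+\delta)^n\big)
\ge(c/n)^{n+1}.
\]
The choice $n=\lceil C\log z\rceil$ proves the theorem.\qed

\section{Relation with Previous Work}

\subsection{The Kramers--Moyal Expansion}

The observation of \cite{CH} that two Poisson moments suffice concerns the
correlation and response functions, and nothing proved here conflicts with it.
The tail exponent is a quantity of a different kind. When $r_*=0$, equation
\eqref{eq:kappa} reads $|1-\Gamma/2|^{\kappa_0}-1=\lambda\kappa_0$. Its left
side is the effect of a whole jump on $|U_\mu|^{\kappa_0}$. A Fokker--Planck
truncation keeps only the terms of first and second order in $\Gamma$, and
would give instead
\[
\kappa_{\rm FP}=1+4(\Gamma+2\lambda)/\Gamma^2 .
\]
For $\lambda=1$ this equals $2.5$ at $\Gamma=4$, where $\kappa_0$ is infinite.
It is about $2.07$ where $\kappa_0=3$. This comparison is formal, as we have
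not analysed the truncated $N$-agent process.

A rigorous mean-field limit with Poisson noise was obtained by Fan and Wang
\cite{FW} for multi-pass stochastic gradient descent on bounded time intervals.
They show that, outside least squares, it differs from the limit of the
diffusion approximation. They leave the long-time behaviour open.

\subsection{Fat Tails in Minority Games}

The tails found in \cite{CMZh,CM,GZ} occur in games with a variable trading
volume, near a critical line or in the efficient phase, and the evidence for
them is numerical or heuristic. In \cite{PP} large returns are traced to
signals which have been absent for a long time. In our case they are produced
by signals which recur quickly.

The closest earlier study is \cite{CDMP}. There it was observed numerically, in
a grand-canonical game, that large price changes are attached to one signal at
a time, and that they are suppressed by batch updating. Both features agree
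with the mechanism established here. The threshold $\Gamma=4$ is the
$\alpha\to0$ value of the critical learning rate of \cite{MC}, where it marks a
period-two instability of the averaged dynamics. Lemma~\ref{lem:ac} is a
rigorous form of the vanishing of predictability below $\alpha_c$, which was
derived in \cite{CMZ}; we use it only as a tool.

\subsection{Multiplicative Noise in Learning}

The idea that random amplification produces power laws goes back to Kesten
\cite{Kes}. It was applied to stochastic gradient methods in fixed dimension in
\cite{GSZ,HM}. The tendency of gradient descent to settle near its stability
threshold is known as the edge of stability \cite{Coh}, and weight decay can
drive a system there \cite{LLA}. These ideas lie behind our heuristic picture.
Kesten's theorem itself does not apply: the game is non-linear, its bids are
bounded for each $N$, and the gain $\Gamma b$ is set by the population. The
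comparison of two futures and the function $\Psi$ replace it, and they give
bounds which are uniform in $N$ and in time.

\section{Discussion}

We have shown that the on-line minority game with logit choice needs only
finite score memory and a sufficiently high learning rate to produce polynomial
tails in an arbitrarily large market. Throughout $\alpha<\alpha_c$ any positive
rate of forgetting is enough. In the crowded limit the exponent is explicit.
Once the learning rate is large, the population lowers its own responsiveness
just enough to keep the variance finite, and the limiting exponent sticks at
$2$.

Several questions remain. At fixed $\alpha$ our upper and lower bounds have
different exponents, and we have not shown that a single exponent exists. The
proofs need $\Gamma<\infty$, so strictly deterministic decisions are not
covered. The threshold on $\Gamma$ in case (a) of Theorem~\ref{th:main} is
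probably much larger than necessary. Our conditions are sufficient ones; in
particular we expect, but have not proved, that for $\alpha>\alpha_c$ weak
forgetting leaves the tails thin. Finally, we make no claim about volatility
clustering. It would be interesting to know what the same over-reaction does
when the signal is the real market history, since the repetitions are then
generated by the bids themselves.

\end{document}
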